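# Noisy Gradient Descent Turns Deep Networks into Rainbow Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The rainbow model of Guth et al. (2024) postulates that the neurons in each layer of a trained network are independent samples, and that layers interact only through alignment rotations. We derive this model from training dynamics. We consider networks of any depth and of width $n$, with a bounded smooth non-linearity. They are trained in the feature-learning scaling by gradient flow with weight decay and Gaussian noise of any fixed positive strength. We prove that the weight matrices are close in Frobenius norm to those of an exact rainbow network, whose parameters may depend on the run. For $\delta\gg n^{-1/2}$, the normalized squared error exceeds $\delta$ for a total time $O(1/\delta)$ over the whole infinite course of training. It is also small at every time $t\gg\sqrt n$. The constants do not depend on the width, the input dimension, or the data. For these dynamics we also prove the converse conjectured by Guth et al.: if activations converge up to rotations, then the weights follow a single deterministic rainbow model. The learned weight distributions have maximum entropy given the kernels, and their covariances are the identity plus a trace-class term dominated by the activation covariance.

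## 1. Introduction

Training maps a Gaussian initialization to a random set of weights. In a deep network that learns features, the joint law of these weights is hard to describe, because backpropagation makes each layer a function of all the others.

Guth et al. (2024) proposed a simple description. Wide networks are observed to have nearly deterministic activations up to rotations (Kornblith et al., 2019), so that $\hat A_j\hat\phi_j\approx\phi_j$ at each layer $j$. The rainbow model assumes that these rotations carry all the dependence between layers:
$$
W_j=(\hat A_{j-1}^{T}w'_{ji})_{i\le n},\qquad w'_{ji}\sim\pi_j\ \text{ i.i.d.}
$$
They proved that this assumption implies the convergence of activations, and tested it numerically. They left open whether training produces such weights, and they conjectured that convergence of activations conversely implies the assumed dependence between layers.

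We answer both questions for gradient flow with weight decay and noise. The loss is not convex in the weights, and the dynamics need not approach its invariant measure in any reasonable time. We avoid this difficulty by showing that rainbow structure requires only that the free energy decrease slowly. The available free energy is of order one per neuron, so it can decrease quickly only for a bounded total time. When it decreases slowly, an integration by parts shows that the signal backpropagated to a neuron is, on average over the later layers, a linear function of that neuron's own activations. The neurons of a layer then decouple.

Our contributions are the following.

- We prove a dimension-free entropy inequality for arbitrary laws on the weights. It bounds the distance to a law with conditionally i.i.d. neurons by the rate of dissipation and the fluctuations of the kernels (Theorem 1).
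- We prove that training produces rainbow networks, outside a set of times whose length does not depend on the width, and at all times $t\gg\sqrt n$ (Theorem 2). No convexity, mixing, or spectral decay is assumed.
- We prove the converse conjecture for these dynamics, with a bound that is linear in the alignment error (Theorem 3).
- We characterize the learned weight distributions and their covariances (Theorem 4).

Section 2 states the first three results and Section 3 the last. All proofs are in the appendices.

### 1.1 Related work

**Infinite-width dynamics.** Tensor programs (Yang and Hu, 2021) and dynamical mean-field theory (Bordelon and Pehlevan, 2022) describe activations through the entire training history. Altrock and Dereich (2026) couple finite networks to this limit for a fixed number of steps. Lauditi et al. (2026) and Dandi et al. (2026) study dependencies that learning creates among the weights. Our results concern the joint law of all weights on an unbounded time horizon, and their description involves no history.

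**Bayesian networks.** Saddle-point calculations for the posterior on a finite dataset lead to tilted Gaussian pre-activations and to forward-backward equations for the kernels (Yang et al., 2023; Seroussi et al., 2023; Fischer et al., 2024; Lauditi et al., 2025). The equations of Section 2.2 are a version of theirs, and we claim no novelty for them. Large deviation principles for the kernels were proved by Andreis et al. (2025) and Papagiannouli et al. (2026). These works concern the prior or the global equilibrium. We show that the same structure governs training whether or not equilibrium is reached, uniformly in the dataset.

**Mean-field Langevin dynamics.** With one hidden layer and a convex loss, convergence and independence of neurons are known uniformly in time (Nitanda et al., 2022; Chizat, 2022; Chen et al., 2022). We borrow their use of a log-Sobolev inequality for a single neuron. Their convexity argument is not available in deep networks.

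**Decompositions of measures.** Gibbs measures of low complexity are close to mixtures of product measures (Eldan, 2018; Austin, 2019). Here the components are products only conditionally on the previous layers. We obtain them by conditioning on a Gaussian observation, following Eldan (2020) and El Alaoui and Montanari (2022). Small Fisher information was used as a substitute for mixing by Balasubramanian et al. (2022) and Liu et al. (2024). Our comparison of nearby times adapts the time-rescaling argument behind thermodynamic uncertainty relations (Dechant and Sasa, 2020).

## 2. Rainbow networks from training

Section 2.1 specifies the dynamics. Section 2.2 introduces the rainbow networks that it produces, and Section 2.3 gives the convergence results.

### 2.1 Networks and noisy training

**Architecture.** The input $x$ has an arbitrary law $\mu$ on the unit ball of $\mathbb R^{d_0}$, either empirical or population. The network has $J$ hidden layers of width $n$ and weights $W=(W_1,\dots,W_J,a)$:
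$$
\hat\phi_0(x)=x,\qquad h_j=W_j\hat\phi_{j-1},\qquad \hat\phi_j=n^{-1/2}\sigma(h_j),\qquad \hat f=n^{-1/2}\langle a,\hat\phi_J\rangle .
$$
Its kernels are $\hat k_j(x,x')=\langle\hat\phi_j(x),\hat\phi_j(x')\rangle$. We write $\ell(f,x)$ for the loss averaged over the label of $x$, and $\ell'$ for its derivative in $f$.

We assume that $\sigma$ and $\ell(\cdot,x)$ are smooth, with derivatives of each positive order bounded uniformly in $x$. We also assume that $|\sigma|,|\sigma'|,|\ell(0,x)|,|\ell'|,|\ell''|\le1$. An example is $\tanh$ with the logistic loss.

**Training.** Let $\gamma$ be the standard Gaussian law on the weights, and fix $\beta>0$. Training follows
$$
dW=-\big(W+\nabla V(W)\big)\,dt+\sqrt2\,dB,\qquad V(W)=\beta n\,\mathbb E_x[\ell(\hat f(x),x)],\qquad W(0)\sim\gamma. \tag{1}
$$
In the time variable $\beta t$, this is gradient flow in the maximal-update scaling of Yang and Hu (2021), with weight decay and temperature $1/\beta$. We denote by $\rho_t$ the law of $W(t)$, by $\rho_\infty\propto e^{-V}\gamma$ the invariant law, and by $\hat r(x)=-\beta\ell'(\hat f(x),x)$ the error signal.

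Throughout, $c$ is a constant that depends only on $J$, $\beta$ and $\sigma$, and may change from line to line. The norm $\|\cdot\|$ is the Euclidean, Frobenius or $L^2$ norm, according to its argument.

**Dissipation.** We write $\mathrm{KL}$ for relative entropy, $I(\rho|\nu)=\mathbb E_\rho\|\nabla\log(\rho/\nu)\|^2$ for Fisher information, and $I(\rho)=I(\rho|\rho_\infty)$. The size of the weights is measured by
$$
N(W)=1+n^{-1/2}\Big(\|a\|+\sum_{j=2}^J\|W_j\|_{\rm op}\Big),\qquad \tau(\rho)=\mathbb E_\rho\big[N^{4J}\mathbf 1_{N>N_0}\big].
$$
Lemma 2 provides a constant $N_0$, depending only on $J$ and $\beta$, such that
$$
\sup_{t\le\infty}\tau(\rho_t)\le c/n,\qquad \int_0^\infty I(\rho_t)\,dt\le cn. \tag{2}
$$

### 2.2 Tilted rainbow networks

**Potentials.** Let $\mathcal K=L^2(\mu\otimes\mu)\oplus L^2(\mu)$. A *kernel* is the Gram kernel of a feature vector of norm at most one. We view it as the element $(k(x,x'),k(x,x))$ of $\mathcal K$.

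A *potential* is a pair $\Lambda=(p,q)$ of bounded functions, with $p$ symmetric. We set $|\Lambda|=\sup|p|+\sup|q|$, and for functions $s,h$ of $x$,
$$
(\Lambda s)(x)=\mathbb E_{x'}[p(x,x')s(x')]+q(x)s(x),\qquad U_\Lambda(h)=\tfrac12\mathbb E_x[\sigma(h)\,\Lambda\sigma(h)].
$$
We write $\mathbb E_{k,\Lambda}$ for the expectation over a centered Gaussian process $h$ of covariance $k$, reweighted by the normalized density $e^{U_\Lambda(h)}$.

The first derivative of $U_\Lambda$ is $D=\sigma'(h)\,\Lambda\sigma(h)$. The second derivative of $e^{U_\Lambda}$ is $e^{U_\Lambda}\Psi_\Lambda(h)$, where $\Psi_\Lambda(h)$ is the potential
$$
\Psi_\Lambda(h)=\Big(p\cdot\sigma'(h)\otimes\sigma'(h)+D\otimes D,\ \ q\,\sigma'(h)^2+\sigma''(h)\,\Lambda\sigma(h)\Big). \tag{3}
$$
Set $K_J=\beta^2$ and $K_{j-1}=(1+\sup|\sigma''|)K_j+K_j^2$. Then $|\Lambda|\le K_j$ implies $|\Psi_\Lambda(h)|\le K_{j-1}$.

**Definition 1.** A *parameter* is a tuple $\omega=(\Lambda_1,\dots,\Lambda_J,r)$ with $\sup|r|\le\beta$, $\Lambda_J=(r\otimes r,0)$ and $|\Lambda_j|\le K_j$. It defines an infinite-width rainbow network, starting from $\phi_0(x)=x$, by
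$$
\pi_j(dw)\propto \exp\big(U_{\Lambda_j}(\langle w,\phi_{j-1}(\cdot)\rangle)\big)\,\mathcal N(0,\mathrm{Id})(dw),\qquad k_j=\mathbb E_{k_{j-1},\Lambda_j}[\sigma(h)\otimes\sigma(h)].
$$
Here $k_0(x,x')=\langle x,x'\rangle$, and $\phi_j(x)\in\ell^2$ is a feature vector of $k_j$. The output is $f=\langle\theta,\phi_J\rangle$ with $\theta=\mathbb E_x[r\phi_J]$.

For $j\geq2$, $\mathcal N(0,\mathrm{Id})$ is a cylindrical measure, as allowed by Guth et al. (2024).

**Definition 2.** The *finite-width rainbow law* $R_\omega$ samples the layers in order. The rows of $W_j$ are $\hat A_{j-1}^Tw'_{ji}$ with i.i.d. $w'_{ji}\sim\pi_j$. Here $\hat A_0=\mathrm{Id}$, and $\hat A_j$ minimizes $\mathbb E_x\|\hat A\hat\phi_j-\phi_j\|^2$ over isometries $\hat A:\mathbb R^n\to\ell^2$. The readout is $a\sim\mathcal N(\sqrt n\,\hat A_J^T\theta,\mathrm{Id})$.

The *intrinsic law* $S_\omega$ uses the empirical activations instead. The rows of $W_j$ are conditionally i.i.d. with law
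$$
\hat\pi_j(dw)\propto\exp\big(U_{\Lambda_j}(\langle w,\hat\phi_{j-1}(\cdot)\rangle)\big)\,\mathcal N(0,\mathrm{Id})(dw),
$$
and $a\sim\mathcal N(\sqrt n\,\mathbb E_x[r\hat\phi_J],\mathrm{Id})$.

The hidden layers of $R_\omega$ follow Definition 2 of Guth et al. (2024) exactly. The readout has an additional white noise, which changes the output by $O(n^{-1/2})$.

**Self-consistency.** Given reference kernels $k^*=(k^*_j)_{j\le J}$ and a function $r$ bounded by $\beta$, we define a parameter $\omega(k^*,r)$ by the backward recursion
$$
\Lambda_J=(r\otimes r,0),\qquad \Lambda_{j-1}=\mathbb E_{k^*_{j-1},\Lambda_j}[\Psi_{\Lambda_j}(h)]. \tag{4}
$$
A parameter is *self-consistent* if it satisfies (4) with its own kernels, and $r$ is its own error signal. The defect is
$$
\mathrm{res}(\omega)=\|r+\beta\ell'(f,\cdot)\|^2+\sum_{j=2}^J\big\|\Lambda_{j-1}-\mathbb E_{k_{j-1},\Lambda_j}[\Psi_{\Lambda_j}]\big\|_{\mathcal K}^2 .
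$$
The equation $\mathrm{res}(\omega)=0$ involves the data and the loss, but no trained weights.

### 2.3 Convergence of the weights

**An entropy inequality.** Our first result is static, and applies to any law on the weights.

**Theorem 1.** *Let $\omega=\omega(k^*,r)$ for deterministic $k^*$ and $r$. For every law $\rho$,*
$$
\mathrm{KL}(\rho|S_\omega)\le c\,\big(I(\rho)+n\,v(\rho)+n\,\tau(\rho)\big),\qquad v(\rho)=\mathbb E_\rho\Big[\sum_{j=1}^J\|\hat k_j-k_j^*\|^2_{\mathcal K}+\|\hat r-r\|^2\Big].
$$

Appendix A gives the proof, by induction from the last layer to the first. A log-Sobolev inequality for $\rho_\infty$ would say that a law with small dissipation is close to $\rho_\infty$, which fails in the presence of metastable states. Theorem 1 says instead that such a law is determined by its kernels and its error signal.

**Training produces rainbow networks.** The main result makes no assumption on the kernels. Let
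$$
\varepsilon(t)=\min\Big\{\frac{I(\rho_t)}n,\ \Big(\frac n{t^2}\Big)^{1/3}\Big\}+\frac1{\sqrt n}.
$$

**Theorem 2.** *For every $n$ and $t\in[0,\infty]$, the weights $W(t)$ can be coupled with a random parameter $\omega$ and weights $W'$, so that $W'$ has law $R_\omega$ conditionally on $\omega$, and*
$$
\frac1n\,\mathbb E\|W(t)-W'\|^2\le c\,\varepsilon(t). \tag{5}
$$
*If $\rho_t^\omega$ is the law of $W(t)$ given $\omega$, then also*
$$
\mathbb E\Big[\frac1n\mathrm{KL}(\rho_t^\omega|S_\omega)+\mathrm{res}(\omega)+\sum_{j=1}^J\|\hat k_j-k_j\|_{\mathcal K}^2+\|\hat f-f\|^2\Big]\le c\,\varepsilon(t). \tag{6}
$$
*For $\delta\ge2n^{-1/2}$, the set $\{t\ge0:\varepsilon(t)>\delta\}$ has Lebesgue measure at most $c/\delta$.*

Appendix B gives the proof. A noisy observation of the kernels makes them nearly deterministic while adding little Fisher information. Theorem 1 then applies conditionally on this observation.

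The normalization in (5) is that of feature learning. For $j\ge2$, the matrix $n^{-1/2}W_j$ has Frobenius norm of order $\sqrt n$, and the loss displaces it by $O(1)$. An untrained network would therefore match it within $O(1)$, whereas the rainbow network matches it within $O(\sqrt{\varepsilon(t)})$. This precision controls the activations neuron by neuron in mean square, and every singular value of the weights, including outliers.

Some randomness in $\omega$ must be allowed at this level of generality. If $\ell(\cdot,x)$ is even, then $\rho_t$ is invariant under $a\mapsto-a$, and no deterministic parameter can describe a network whose output does not vanish.

**The converse conjecture.** Let $\phi_j^*$ be deterministic feature vectors in the unit ball of $\ell^2$, with kernels $k_j^*$, and let $f^*\in L^2(\mu)$. The alignment error at time $t$ is
$$
\alpha(t)=\mathbb E_{\rho_t}\Big[\sum_{j=1}^J\min_{\hat A}\mathbb E_x\|\hat A\hat\phi_j-\phi_j^*\|^2+\|\hat f-f^*\|^2\Big].
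$$

**Theorem 3.** *The bounds (5) and (6) hold for the deterministic parameter $\omega^*=\omega(k^*,-\beta\ell'(f^*,\cdot))$, with $\varepsilon(t)+\alpha(t)$ in place of $\varepsilon(t)$.*

*In particular, let $n\to\infty$ along times $t_n$ with $\varepsilon(t_n)\to0$, for instance any $t_n\gg\sqrt n$. If $\alpha(t_n)\to0$, then $\omega^*$ is self-consistent, its kernels are the $k_j^*$, and $W(t_n)$ can be coupled with $W'\sim R_{\omega^*}$ so that $n^{-1}\mathbb E\|W(t_n)-W'\|^2\to0$.*

The proof is also in Appendix B. The conclusion contains both rainbow assumptions: dependence through rotations, which was conjectured, and conditional independence of the neurons. Moreover, (4) computes the distributions $\pi_j$ from the limiting activations and output.

## 3. Properties of the learned weight distributions

Guth et al. (2024) observe that weight covariances consist of an identity part and a few learned spikes, and that the spikes lie near the leading principal components of the input activations. Qualitative forms of both properties hold for all the distributions produced by Theorem 2.

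Let $\Phi_js=\mathbb E_x[s\phi_j]$ for $s\in L^2(\mu)$. The activation covariance is $\Sigma_j=\Phi_j\Phi_j^T$, and the weight covariance is $C_j=\mathbb E_{\pi_j}[ww^T]$.

**Theorem 4.** *For every parameter $\omega$ and every $j\le J$:*

1. *$C_j=\mathrm{Id}+\Phi_{j-1}\,\mathbb E_{k_{j-1},\Lambda_j}[\Psi_{\Lambda_j}]\,\Phi_{j-1}^T$. Hence $-c\,\Sigma_{j-1}\preceq C_j-\mathrm{Id}\preceq c\,\Sigma_{j-1}$, and $C_j-\mathrm{Id}$ has trace norm at most $c$.*
2. *Among weight distributions that produce the kernel $k_j$ from $\phi_{j-1}$, the distribution $\pi_j$ uniquely minimizes the entropy relative to $\mathcal N(0,\mathrm{Id})$.*
3. *$\pi_j$ is Gaussian only if $\pi_j=\mathcal N(0,\mathrm{Id})$.*

Appendix C gives the proof. By the first statement, restricting $C_j-\mathrm{Id}$ to the first $m$ principal components of $\phi_{j-1}$ changes it by at most $c\sqrt{\lambda_{m+1}(\Sigma_{j-1})}\le c/\sqrt m$ in operator norm.

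For a self-consistent parameter and $j\geq2$, the formula becomes $C_j=\mathrm{Id}+\Phi_{j-1}\Lambda_{j-1}\Phi_{j-1}^T$. The covariance learned at one layer is thus the potential that tilts the previous layer. By the third statement, the Gaussian rainbow model is never exact here for a layer whose distribution has changed during training.

## 4. Conclusion

For noisy gradient flow, the rainbow assumptions follow from the dynamics. They hold whenever the free energy decreases slowly, which is the case outside a bounded total time and at all late times. If activations converge up to rotations, all runs sample the same rainbow model, and that model solves closed equations.

We have not proved these statements for noiseless SGD or for unbounded non-linearities such as ReLU. Noise and boundedness are both essential to our proof. The constants are independent of the width and the data, but grow very quickly with $\beta$ and $J$. Finally, we do not determine which self-consistent parameter is selected when there are several.

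## Appendix A. Proof of Theorem 1

We use the following classical facts, due to Gross, Holley and Stroock, and Otto and Villani (see Bakry et al., 2014). The standard Gaussian satisfies $\mathrm{KL}(\cdot|\gamma)\le\frac12I(\cdot|\gamma)$. Suppose that $\nu$ is a translate of a standard Gaussian, or a tensor power of a law whose density relative to a standard Gaussian lies in $[e^{-c},e^c]$. Then, with dimension-free constants,
$$
\mathrm{KL}(\cdot|\nu)\le c\,I(\cdot|\nu),\qquad \mathcal W_2^2(\cdot,\nu)\le c\,\mathrm{KL}(\cdot|\nu), \tag{7}
$$
where $\mathcal W_2$ is the Wasserstein distance. Since $|U_\Lambda|\le|\Lambda|/2$, this applies to each conditional layer of $S_\omega$.

### A.1 Dependence on the kernel

**Lemma 1.** *Let $|\Lambda|\le c$ and $U=U_\Lambda$. For any kernels $k,\tilde k$,*
$$
\|\mathbb E_{\tilde k,\Lambda}[\Psi_\Lambda]-\mathbb E_{k,\Lambda}[\Psi_\Lambda]\|_{\mathcal K}\le c\,\|\tilde k-k\|_{\mathcal K}. \tag{8}
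$$
*Let $(h,\tilde h)$ be centered and jointly Gaussian, with covariances $k,\tilde k$ and cross-covariance $\kappa(x,x')=\mathbb E[h(x)\tilde h(x')]$. With $\delta=\|\tilde k-k\|_{\mathcal K}+\|\kappa-k\|_{L^2(\mu\otimes\mu)}$,*
$$
\mathbb E\big(U(h)-U(\tilde h)\big)^2\le c\delta,\qquad \big\|\mathbb E\big[\big(\sigma(\tilde h)^{\otimes2}-\sigma(h)^{\otimes2}\big)e^{U(h)}\big]\big\|_{\mathcal K}\le c\delta. \tag{9}
$$

*Proof.* For centered Gaussian vectors $X,X'$, Gaussian interpolation gives
$$
|\mathbb EG(X)-\mathbb EG(X')|\le\tfrac12\sum_{u,u'}\sup|\partial_u\partial_{u'}G|\;|\mathrm{Cov}(X)_{uu'}-\mathrm{Cov}(X')_{uu'}|.
$$
Fix $x,x'$, set $\nu=\mu+\delta_x+\delta_{x'}$, and suppose first that $\mu$ has finite support. Let $G$ be $e^U$, or $e^U$ times either component of $\Psi_\Lambda(h)$ evaluated at $x,x'$. By (3), the second derivatives of $G$ form a measure on pairs of inputs that is dominated by $c(\nu\otimes\nu+\mathrm{diag}\,\mu)$. Therefore
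$$
|\mathbb EG(\tilde h)-\mathbb EG(h)|\le c\iint|\tilde k-k|\,d\nu\,d\nu+c\int|\tilde k-k|(z,z)\,d\mu(z).
$$
This bound extends to any $\mu$: replace $\mu$ by the empirical law of an i.i.d. sample, and use the law of large numbers and bounded convergence. Square it and integrate over $x,x'$. Since $\mathbb Ee^U\ge e^{-c}$, this proves (8).

For (9), compare the pair $(h,\tilde h)$ with $(h,h)$ in the same way. The functionals are $(U(h)-U(\tilde h))^2$ and $\sigma(\tilde h(x))\sigma(\tilde h(x'))e^{U(h)}$. Their second derivatives in $\tilde h$ obey the same domination. Their mixed derivatives in $(h,\tilde h)$ are dominated by $c\,\mu\otimes\nu$, because $h$ enters only through $U(h)$. Thus $\kappa-k$ appears only integrated against $\mu\otimes\nu$. Squaring and integrating over $x,x'$, and over $x=x'$, gives (9). ∎

### A.2 Scores of the conditional laws

Assume that $I=I(\rho)$ and $\tau=\tau(\rho)$ are finite, and set $\mathcal E=I+nv(\rho)+n\tau$. With entrywise products, backpropagation reads
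$$
b_J=\hat r\,a,\qquad b_{j-1}=n^{-1/2}W_j^T\big(\sigma'(h_j)b_j\big),
$$
$$
-\nabla_{W_j}V=\mathbb E_x\big[(\sigma'(h_j)b_j)\,\hat\phi_{j-1}^T\big],\qquad -\nabla_aV=\mathbb E_x[\hat r\,\sigma(h_J)]. \tag{10}
$$
Hence $\|b_j(x)\|$ and $\|\nabla V\|$ are at most $c\sqrt nN^J$. Let $u=\nabla\log(\rho/\rho_\infty)$, with blocks $u_j$ and $u_a$. Then $\nabla\log(\rho/\gamma)=u-\nabla V$ belongs to $L^2(\rho)$, which justifies the integrations by parts below.

Let $\mathbb E_j$ be the expectation under $\rho$ given $W_1,\dots,W_j$. Let $\rho^{(j)}$ be the law of $W_j$ given the previous layers, and set $\mathcal D_j=\mathrm{KL}(\rho^{(j)}|\hat\pi_j^{\otimes n})$. Define $\mathcal D_{J+1}$ likewise for the readout. The chain rule gives
$$
\mathrm{KL}(\rho|S_\omega)=\sum_{j\le J+1}\mathbb E\mathcal D_j .
$$

The score of a marginal is the conditional expectation of the joint score. Relative to the standard Gaussian, the score of $\rho^{(j)}$ is therefore $\mathbb E_j[u_j-\nabla_{W_j}V]$. That of $\hat\pi_j^{\otimes n}$ is $\mathbb E_x[(\sigma'(h_j)\Lambda_j\sigma(h_j))\hat\phi_{j-1}^T]$, where $\Lambda_j$ acts on each neuron separately. Their difference is
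$$
z_j=\mathbb E_ju_j+\mathbb E_x\big[(\sigma'(h_j)\zeta_j)\,\hat\phi_{j-1}^T\big],\qquad \zeta_j=\mathbb E_jb_j-\Lambda_j\sigma(h_j).
$$
With $e_j=\mathbb E\,\mathbb E_x\|\zeta_j(x)\|^2$, inequality (7) gives
$$
\mathbb E\mathcal D_j\le c\,\mathbb E\|z_j\|^2,\qquad \mathbb E\|z_j\|^2\le 2I+2e_j. \tag{11}
$$

For the readout, the difference of scores is $z_{J+1}=u_a+\mathbb E_x[(\hat r-r)\sigma(h_J)]$. Thus $\mathbb E\|z_{J+1}\|^2\le c\,\mathcal E$ and $\mathbb E\mathcal D_{J+1}\le c\,\mathcal E$. It remains to show that $e_j\le c\,\mathcal E$ for all $j$.

### A.3 Backward induction

**Last layer.** Integration by parts gives $\mathbb E_Ja=\mathbb E_x[r\sigma(h_J)]+\mathbb E_Jz_{J+1}$. Since $\Lambda_J=(r\otimes r,0)$,
$$
\zeta_J(x)=r(x)\,\mathbb E_Jz_{J+1}+\mathbb E_J[(\hat r(x)-r(x))\,a].
$$
We have $\|a\|^2\le nN^2$ and $|\hat r-r|\le2\beta$. Splitting according to whether $N\le N_0$ yields $e_J\le c\,\mathcal E$.

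**From $j$ to $j-1$.** Let $w_i$ be the rows of $W_j$, let $h_{ji}=\langle w_i,\hat\phi_{j-1}\rangle$, and let $D_i=\sigma'(h_{ji})\Lambda_j\sigma(h_{ji})$. By (10) and the tower property,
$$
\mathbb E_{j-1}b_{j-1}(x)=\frac1{\sqrt n}\sum_i\mathbb E_{j-1}[w_iD_i(x)]+\frac1{\sqrt n}\,\mathbb E_{j-1}\big[W_j^T(\sigma'(h_j)\zeta_j)(x)\big]. \tag{12}
$$
On the event $\|W_j\|_{\rm op}\le N_0\sqrt n$, the last term contributes at most $c\,e_j$ in mean square. On its complement, which is determined by $W_j$, we use $\|\zeta_j(x)\|^2\le cn\,\mathbb E_jN^{2J}$. The contribution is then at most $cn\,\mathbb E[N^{2J+2}\mathbf 1_{N>N_0}]\le cn\tau$.

We integrate the first term of (12) by parts in $w_i$. The $i$-th row of the score of $\rho^{(j)}$ is $\mathbb E_{x'}[D_i\hat\phi_{j-1}]+z_{ji}$, so
$$
\begin{aligned}
\mathbb E_{j-1}[w_iD_i(x)]&=\mathbb E_{j-1}\big[\nabla_{w_i}D_i(x)+D_i(x)\,\mathbb E_{x'}[D_i\hat\phi_{j-1}]+D_i(x)z_{ji}\big]\\
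&=\mathbb E_{j-1}\big[(\Psi_{\Lambda_j}(h_{ji})\,\hat\phi_{j-1})(x)+D_i(x)z_{ji}\big],
\end{aligned}
$$
where the second line is the definition (3). The $D_i$ are bounded, so $\|n^{-1/2}\sum_iD_i(x)z_{ji}\|\le c\|z_j\|$.

Set $\hat\Lambda=n^{-1}\sum_i\mathbb E_{j-1}\Psi_{\Lambda_j}(h_{ji})$. Since $\hat\phi_{j-1}=n^{-1/2}\sigma(h_{j-1})$, we obtain from (11) and (12)
$$
\mathbb E\,\mathbb E_x\|\mathbb E_{j-1}b_{j-1}-\hat\Lambda\sigma(h_{j-1})\|^2\le c\,(e_j+\mathcal E). \tag{13}
$$

It remains to replace $\hat\Lambda$ by $\Lambda_{j-1}$. The entropies of the $n$ row marginals of $\rho^{(j)}$ relative to $\hat\pi_j$ sum to at most $\mathcal D_j$. Since $\Psi_{\Lambda_j}$ is bounded, Pinsker's inequality gives
$$
\|\hat\Lambda-\mathbb E_{\hat k_{j-1},\Lambda_j}[\Psi_{\Lambda_j}]\|_{\mathcal K}^2\le c\,\mathcal D_j/n .
$$
By (4) and (8),
$$
\mathbb E_x\|(\hat\Lambda-\Lambda_{j-1})\sigma(h_{j-1})\|^2\le2n\|\hat\Lambda-\Lambda_{j-1}\|^2_{\mathcal K}\le c\,\mathcal D_j+cn\|\hat k_{j-1}-k^*_{j-1}\|_{\mathcal K}^2 .
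$$
Together with (11) and (13), this gives $e_{j-1}\le c(e_j+\mathcal E)$, which completes the induction. ∎

## Appendix B. Proof of Theorems 2 and 3

### B.1 Proof outline

We need four lemmas, proved in Sections B.2 to B.5. The first collects estimates on the dynamics.

**Lemma 2.** *The solution of (1) exists for all times and satisfies (2). For finite $t$, we have $\rho_t\le e^{cnN}\gamma$. For $0<t/2\le s\le t$, we have $\mathrm{KL}(\rho_t|\rho_s)\le cn(1-s/t)^2$.*

The second passes from the intrinsic law to the aligned rainbow law.

**Lemma 3.** *For every law $\rho$ and parameter $\omega$, there is a coupling of $W\sim\rho$ and $W'\sim R_\omega$ with*
$$
\mathbb E\Big[\frac{\|W-W'\|^2}n+\sum_j\|\hat k_j-k_j\|^2_{\mathcal K}+\|\hat f-f\|^2\Big]\le c\Big(\frac{\mathrm{KL}(\rho|S_\omega)}n+\tau(\rho)+\frac1{\sqrt n}\Big).
$$

The third makes the kernels concentrate by conditioning.

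**Lemma 4.** *For $s\le\infty$, there is a random vector $Y$ coupled with $W\sim\rho_s$, whose conditional laws $\rho_s^Y$ satisfy*
$$
\mathbb E\big[I(\rho_s^Y)/n+v(\rho_s^Y)\big]\le c\big(I(\rho_s)/n+n^{-1/2}\big).
$$
*Here $v(\rho_s^Y)$ is computed with $k_j^*=\mathbb E[\hat k_j|Y]$ and $r=\mathbb E[\hat r|Y]$.*

The fourth compares two times. If $\omega$ is a random parameter coupled with $W\sim\rho$, its *cost for $\rho$* is $\mathbb E[\mathrm{KL}(\rho^\omega|S_\omega)/n+\mathrm{res}(\omega)]$.

**Lemma 5.** *Let $s,t<\infty$. Every deterministic parameter has cost at most $c$ for $\rho_t$. If some parameter has cost $\mathcal C$ for $\rho_s$, then some parameter has cost at most $2\mathcal C+c\,\mathrm{KL}(\rho_t|\rho_s)+c/n$ for $\rho_t$. If the first is deterministic, the second can be taken equal to it.*

We now combine these results. For $\omega=\omega(k^*,r)$ and any law $\rho$, inequality (8) and the bound $|\ell''|\le1$ give
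$$
\mathrm{res}(\omega)\le c\,v(\rho)+c\,\mathbb E_\rho\Big[\sum_j\|\hat k_j-k_j\|_{\mathcal K}^2+\|\hat f-f\|^2\Big].
$$
By Theorem 1 and Lemma 3, the cost of $\omega(k^*,r)$ for $\rho$ is therefore at most
$$
c\big(I(\rho)/n+v(\rho)+\tau(\rho)+n^{-1/2}\big). \tag{14}
$$

**Theorem 2.** Apply (14) to each $\rho_s^Y$ of Lemma 4 and average. The functional $\tau$ is linear. By convexity, conditioning on $\omega$ instead of $Y$ can only decrease the mean entropy. We obtain a parameter of cost at most $c(I(\rho_s)/n+n^{-1/2})$ for $\rho_s$. The choice $s=t$ gives the first term of the minimum in $\varepsilon(t)$, and covers $t=\infty$.

For the second term we may assume $t\ge\sqrt n$, by the first statement of Lemma 5. Let $\eta=\frac12(nt)^{-1/3}$. By Lemma 2, some $s\in[(1-\eta)t,t]$ satisfies
$$
\frac{I(\rho_s)}n+\mathrm{KL}(\rho_t|\rho_s)\le\frac c{\eta t}+cn\eta^2\le c\Big(\frac n{t^2}\Big)^{1/3}. \tag{15}
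$$
Lemma 5 transfers the parameter from $s$ to $t$. In all cases we have a parameter of cost at most $c\,\varepsilon(t)$ for $\rho_t$. Lemma 3, applied conditionally on $\omega$, gives (5) and (6). The bound on the set of exceptional times follows from (2) and Markov's inequality.

**Theorem 3.** Let $e(x)=\|\hat A\hat\phi_j(x)-\phi_j^*(x)\|$. Then $|\hat k_j-k_j^*|(x,x')\le e(x)+e(x')$. With $r=-\beta\ell'(f^*,\cdot)$, it follows that $v(\rho_t)\le c\,\alpha(t)$.

The densities satisfy $\rho_s\le2\rho_t+2(\sqrt{\rho_s}-\sqrt{\rho_t})^2$, and symmetrically. Since $\int(\sqrt{\rho_s}-\sqrt{\rho_t})^2\le\mathrm{KL}(\rho_t|\rho_s)$, every function $0\le G\le1$ satisfies
$$
\mathbb E_{\rho_s}G\le2\,\mathbb E_{\rho_t}G+2\,\mathrm{KL}(\rho_t|\rho_s),\qquad \mathbb E_{\rho_t}G\le2\,\mathbb E_{\rho_s}G+2\,\mathrm{KL}(\rho_t|\rho_s). \tag{16}
$$
The integrand defining $v$ is bounded, so $v(\rho_s)\le c\,\alpha(t)+c\,\mathrm{KL}(\rho_t|\rho_s)$.

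Apply (14) to $\omega^*$, either at time $t$, or at the time $s$ of (15) followed by Lemma 5. The cost of $\omega^*$ for $\rho_t$ is at most $c(\varepsilon(t)+\alpha(t))$, and Lemma 3 gives (5) and (6). Finally, $\mathrm{res}(\omega^*)$ and $\|k_j-k_j^*\|_{\mathcal K}$ do not depend on $n$. They must vanish if $\varepsilon(t_n)+\alpha(t_n)\to0$. ∎

### B.2 Proof of Lemma 2

**Norms.** Write
$$
W(t)=G(t)-\int_0^te^{-(t-s)}\nabla V(W(s))\,ds,
$$
where $G$ is a stationary Ornstein-Uhlenbeck process of law $\gamma$. Denote $a$ by $W_{J+1}$. By (10),
$$
n^{-1/2}\|\nabla_{W_j}V\|\le\beta\prod_{l>j}\big(n^{-1/2}\|W_l\|_{\rm op}\big).
$$
This bound involves only later layers, so downward induction excludes explosion.

For $j\ge2$, let $m_j(p)$ be the supremum over $t$ of the $L^p$ norm of $n^{-1/2}\|W_j(t)\|_{\rm op}$. The standard moment bound for Gaussian matrices and Hölder's inequality give
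$$
m_j(p)\le c\big(1+\sqrt{p/n}\big)+\beta\prod_{l>j}m_l(Jp).
$$
Hence the $L^{n+4J}$ norm of $N$ under $\rho_t$ is at most a constant $c_0$. With $N_0=2c_0$, we get $\tau(\rho_t)\le c_0^{4J}2^{-n}$. This extends to $\rho_\infty$ by ergodicity and lower semicontinuity.

**Dissipation and density.** We have $|V|\le\beta(n+\sqrt n\|a\|)$, so
$$
\mathrm{KL}(\gamma|\rho_\infty)=\mathbb E_\gamma V+\log\mathbb E_\gamma e^{-V}\le cn .
$$
The entropy dissipation inequality $\int_0^\infty I(\rho_t)\,dt\le\mathrm{KL}(\rho_0|\rho_\infty)$ completes the proof of (2).

Let $P_t$ be the semigroup of (1). Reversibility gives $\rho_t/\gamma=e^{-V}P_te^V$. Starting from $W$, we have $\|a(t)\|\le\|a\|+\beta\sqrt n+\|g\|$, where $g$ is a centered Gaussian with covariance at most $\mathrm{Id}$. Thus $\rho_t/\gamma\le e^{cnN}$.

**Nearby times.** We use Theorem 1.1 of Bogachev et al. (2016) in the following form. Consider two probability solutions of Fokker-Planck equations with diffusion term $\Delta$ and the same initial law. Suppose their drifts are locally bounded and integrable under the respective solutions. Then the entropy of the first relative to the second at time $s$ is at most the squared difference of the drifts, integrated under the first over $[0,s]$.

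Let $\lambda=t/s\in[1,2]$. The curve $u\mapsto\rho_{\lambda u}$ solves the Fokker-Planck equation of (1) with the additional drift $-(\lambda-1)\nabla\log(\rho_{\lambda u}/\rho_\infty)$. This drift is locally bounded because the densities are smooth and positive, and it is square-integrable by (2). Therefore
$$
\mathrm{KL}(\rho_t|\rho_s)\le(\lambda-1)^2\int_0^sI(\rho_{\lambda u})\,du\le cn(1-s/t)^2. \qquad∎
$$

### B.3 Proof of Lemma 3

**Alignment.** We first show that an optimal alignment controls the cross-kernel, with no assumption on the spectrum. The computation comes from low-rank matrix recovery (Tu et al., 2016; Ge et al., 2017).

Drop the layer index. Let $\tilde\Phi s=\mathbb E_x[s\hat A\hat\phi]$ and $\Delta=\tilde\Phi-\Phi$. Optimality of $\hat A$ makes $\Phi\tilde\Phi^T$ symmetric and non-negative. Hence $M=\Phi\Delta^T$ is symmetric and $M+\Phi\Phi^T\succeq0$.

Set $Q=\Delta\Delta^T$ and $X=\|\Phi^T\Delta\|^2=\langle\Phi\Phi^T,Q\rangle$, so that $\langle M,Q\rangle\ge-X$. The integral operator of $\hat k-k$ is $\Phi^T\Delta+\Delta^T\Phi+\Delta^T\Delta$. Expanding its squared norm,
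$$
\|\hat k-k\|^2_{L^2}=2X+\|\sqrt2M+Q\|^2+(4-2\sqrt2)\langle M,Q\rangle\ge(2\sqrt2-2)X .
$$
The cross-kernel $\kappa(x,x')=\langle\phi(x),\hat A\hat\phi(x')\rangle$ satisfies $\|\kappa-k\|^2_{L^2}=X$. Therefore
$$
\|\kappa-k\|_{L^2}\le2\|\hat k-k\|_{\mathcal K},\qquad \|\Delta\|_{\rm op}^2\le\|\Delta^T\Delta\|\le5\|\hat k-k\|_{\mathcal K}. \tag{17}
$$

**The rainbow network.** Primes denote quantities computed from $W'\sim R_\omega$. Condition on the layers before $j$. Let $\xi\sim\mathcal N(0,\mathrm{Id})$, and set $h=\langle\xi,\phi_{j-1}\rangle$ and $\tilde h=\langle\xi,\hat A_{j-1}\hat\phi'_{j-1}\rangle$. The law $\pi_j^A$ of a row of $W'_j$ is the law of $\hat A_{j-1}^T\xi$ under the weight $e^{U_{\Lambda_j}(h)}$. Under the weight $e^{U_{\Lambda_j}(\tilde h)}$, the same vector has law $\hat\pi'_j$.

By (9) and (17), the conditional mean of $\hat k'_j$ is within $c\|\hat k'_{j-1}-k_{j-1}\|_{\mathcal K}$ of $k_j$. Its conditional variance is at most $2/n$. At the last layer, $\hat f'-f$ is the sum of $\mathbb E_{x'}[r(x')(\kappa-k_J)(x',\cdot)]$ and a noise of variance at most $1/n$. By induction,
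$$
\mathbb E\Big[\sum_j\|\hat k'_j-k_j\|_{\mathcal K}^2+\|\hat f'-f\|^2\Big]\le c/n. \tag{18}
$$

Two reweightings of a probability measure by $e^U$ and $e^{U'}$, with $|U|,|U'|\le c$, satisfy $\mathrm{KL}\le\chi^2\le c\,\mathbb E(U-U')^2$. This bound passes to image measures. By (7), (9) and (17),
$$
\mathcal W_2^2(\pi^A_j,\hat\pi'_j)\le c\|\hat k'_{j-1}-k_{j-1}\|_{\mathcal K}.
$$
Since $U_{\Lambda_j}$ is Lipschitz on $L^2(\mu)$, the same reasoning gives, for any other weights $W$,
$$
\mathcal W_2^2(\hat\pi_j,\hat\pi_j')\le c\,\mathbb E_x\|\hat\phi_{j-1}-\hat\phi'_{j-1}\|^2.
$$

**Coupling.** Couple $W$ and $W'$ layer by layer, optimally given the previous layers. The triangle inequality and (7) give
$$
\mathbb E\|W_j-W'_j\|^2\le c\,\mathbb E\Big[\mathcal D_j+n\,\mathbb E_x\|\hat\phi_{j-1}-\hat\phi'_{j-1}\|^2+n\|\hat k'_{j-1}-k_{j-1}\|_{\mathcal K}\Big], \tag{19}
$$
with $\mathcal D_j$ as in Section A.2. This also holds for the readout $j=J+1$, because $\|\mathbb E_x[r\hat\phi'_J]-\hat A_J^T\theta\|\le\beta\|\Delta\|_{\rm op}$ and (17) applies.

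With $N=N(W)$, we have for every $x$
$$
\begin{aligned}
\|\hat\phi_j-\hat\phi'_j\|&\le N\|\hat\phi_{j-1}-\hat\phi'_{j-1}\|+n^{-1/2}\|W_j-W'_j\|,\\
|\hat f-\hat f'|&\le N\|\hat\phi_J-\hat\phi'_J\|+n^{-1/2}\|a-a'\|.
\end{aligned} \tag{20}
$$
We iterate the first line when $N\le N_0$, and use $\|\hat\phi_j-\hat\phi_j'\|\le2$ otherwise. The middle term of (19) then has expectation at most $c\sum_{l<j}\mathbb E\|W_l-W'_l\|^2+cn\tau(\rho)$. The last has expectation at most $c\sqrt n$, by (18). By induction,
$$
\mathbb E\|W-W'\|^2\le c\big(\mathrm{KL}(\rho|S_\omega)+n\tau(\rho)+\sqrt n\big).
$$
The bounds on $\hat k_j$ and $\hat f$ follow from (18), (20), and $\|\hat k_j-\hat k'_j\|_{\mathcal K}^2\le8\,\mathbb E_x\|\hat\phi_j-\hat\phi_j'\|^2$. ∎

### B.4 Proof of Lemma 4

Write $\rho=\rho_s$, and let $F(W)=(\hat k_1,\dots,\hat k_J,\hat r)\in\mathcal K^J\oplus L^2(\mu)$. By (20), each scalar $\hat k_j(x,x')$ or $\hat r(x)$ has a gradient in $W$ of squared norm at most $cN^{2J}/n$. Integrating over the inputs gives $\mathbb E\|\nabla F\|^2\le c/n$ in Hilbert-Schmidt norm.

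Choose a finite-rank orthogonal projection $P$ with $\mathbb E\|F-PF\|^2\le1/n$. Let $Y=\sqrt\lambda\,PF(W)+Z$, where $Z$ is an independent standard Gaussian in the range of $P$.

Conditioning on $Y$ adds $\sqrt\lambda\,(\nabla PF)^TZ$ to the score of $W$. This term is centered given $W$. For $\nu=\gamma$ and for $\nu=\rho_\infty$, it follows that
$$
\mathbb E\,I(\rho^Y|\nu)=I(\rho|\nu)+\lambda\,\mathbb E\|\nabla PF\|^2\le I(\rho|\nu)+c\lambda/n. \tag{21}
$$
Moreover, $I(\rho|\gamma)\le2I(\rho)+2\,\mathbb E\|\nabla V\|^2\le2I(\rho)+cn$. The Gaussian log-Sobolev inequality thus bounds the mutual information $\mathcal I(\lambda)$ between $W$ and $Y$, independently of the rank of $P$:
$$
\mathcal I(\lambda)\le\mathbb E\,\mathrm{KL}(\rho^Y|\gamma)\le\tfrac12\,\mathbb E\,I(\rho^Y|\gamma)\le I(\rho)+cn+c\lambda/n .
$$

Let $\mathrm{mmse}(\lambda)=\mathbb E\|PF-\mathbb E[PF|Y]\|^2$. This function is non-increasing, and $\mathcal I(\lambda)=\frac12\int_0^\lambda\mathrm{mmse}$ (Guo et al., 2005). Hence
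$$
\mathbb E\,v(\rho^Y)\le\mathrm{mmse}(\lambda)+\frac1n\le\frac{2\mathcal I(\lambda)}\lambda+\frac1n\le c\Big(\frac{I(\rho)+n}\lambda+\frac1n\Big).
$$
Taking $\lambda=n^{3/2}$ here and in (21) proves the lemma. ∎

### B.5 Proof of Lemma 5

Every parameter satisfies $\mathrm{res}(\omega)\le c$ and $S_\omega\ge e^{-cnN}\gamma$. Together with Lemma 2, this proves the first statement.

Let $m$ be the law of the parameter given at time $s$. Define the sub-probability density
$$
\tilde S=\int e^{-n\,\mathrm{res}(\omega)}S_\omega\,m(d\omega),
$$
and set $g=\log(\rho_s/\tilde S)$. Then $g\le cnN$, and the log-sum inequality gives $\mathbb E_{\rho_s}g\le n\mathcal C$. The negative part of $g$ is at most $e^{-g}$, so $\mathbb E_{\rho_s}g_+\le n\mathcal C+1$.

Apply (16) to $g_+\mathbf 1_{N\le N_0}/(cnN_0)$, and use (2) on the event $N>N_0$. We get
$$
\mathbb E_{\rho_t}\log(\rho_t/\tilde S)=\mathrm{KL}(\rho_t|\rho_s)+\mathbb E_{\rho_t}g\le2n\mathcal C+cn\,\mathrm{KL}(\rho_t|\rho_s)+c.
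$$

Now sample $W\sim\rho_t$, and then sample $\omega$ from $e^{-n\,\mathrm{res}(\omega)}S_\omega(W)\,m(d\omega)/\tilde S(W)$. Let $m'$ be the resulting law of $\omega$. By the chain rule,
$$
\mathbb E_{\rho_t}\log(\rho_t/\tilde S)=\mathrm{KL}(m'|m)+\mathbb E\big[\mathrm{KL}(\rho_t^\omega|S_\omega)+n\,\mathrm{res}(\omega)\big].
$$
The first term is non-negative, so this parameter has the required cost. If $m$ is a point mass, then $m'=m$. ∎

## Appendix C. Proof of Theorem 4

Let $h=\langle w,\phi_{j-1}\rangle$ and $U=U_{\Lambda_j}(h)$. For any vector $z$, two integrations by parts under $\mathcal N(0,\mathrm{Id})$ give
$$
\mathbb E\big[(\langle w,z\rangle^2-\|z\|^2)e^U\big]=\mathbb E[\partial_z^2e^U]=\mathbb E\big[e^U\langle\Phi_{j-1}^Tz,\Psi_{\Lambda_j}(h)\Phi_{j-1}^Tz\rangle\big].
$$
Dividing by $\mathbb Ee^U$ gives the formula for $C_j$. The bounds follow because $\Psi_{\Lambda_j}(h)$ has operator norm at most $c$ on $L^2(\mu)$, and $\mathrm{tr}\,\Sigma_{j-1}\le1$.

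If $\pi$ produces the kernel $k_j$, then $\mathbb E_\pi U=\frac12\langle\Lambda_j,k_j\rangle_{\mathcal K}=\mathbb E_{\pi_j}U$. Hence
$$
\mathrm{KL}(\pi|\mathcal N(0,\mathrm{Id}))=\mathrm{KL}(\pi|\pi_j)+\mathrm{KL}(\pi_j|\mathcal N(0,\mathrm{Id})),
$$
which proves the second statement.

Finally, the marginal of $\pi_j$ along any unit vector has a density relative to $\mathcal N(0,1)$ that is bounded above and away from zero. The only Gaussian with this property is $\mathcal N(0,1)$, which proves the third statement. ∎
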